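\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bundle Method Sketching for Semidefinite Programs\\ with High Rank Solutions}
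\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching lets the bundle method solve a semidefinite program without storing its primal iterate, provided every solution has low rank. The Barvinok--Pataki bound only promises that some solution does. We ask how wide a sketch of a high rank solution must be before its range supports an exact solution. For every problem with $m$ constraints, we show that $(1+o(1))m$ Gaussian samples of the solution suffice. We also show that $(2+\eta)\sqrt m+O_\eta(1+\omega^2)$ samples suffice, where $\omega$ is the mean operator norm of a random constraint after whitening. Among all sketches that do not look at the constraints, both leading constants and the order of the term $\omega^2$ are optimal. The samples can be maintained under the bundle method's rank one updates, so the convergence guarantee for the sketched solution holds with no rank assumption.
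\end{abstract}

\section{Introduction}
Given $C,A_1,\dots,A_m\in\Sy^n$ and $b\in\RR^m$, let $\cA X=(\ip{A_i}{X})_{i\le m}$. We study the semidefinite program
\begin{equation}\label{p}\tag{P}
\text{maximize}\quad\ip{-C}{X}\qquad\text{subject to}\quad\cA X=b,\quad X\succeq0,
\end{equation}
with solution set $\mathcal X_\star$. Ding and Grimmer \cite{DG19} solve it by running a two-cut bundle method on the penalized dual objective
\[
F(y)=\ip{-b}{y}-\alpha\min\{\lambda_{\min}(C-\cA^*y),0\}.
\]
Their primal iterates $X_t$ evolve by rank one updates. Only a random linear sketch of $X_t$ is stored, and a low rank matrix is extracted from it at the end.

Part of their motivation is that \eqref{p}, when solvable, has a solution of rank at most $\sqrt{2m}$ \cite{Bar,Pat}. Their guarantee for the sketch needs more: \emph{all} solutions must have low rank. Otherwise $X_t$ may approach a solution with no good low rank approximation. But solving \eqref{p} does not require approximating $X_t$. Any positive semidefinite matrix with the same objective and constraint values is as good. This raises the following question.
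\begin{quote}
\emph{How wide must a sketch of an arbitrary $X\succeq0$ be before its range supports a matrix $\hat X\succeq0$ with $\cA\hat X=\cA X$ and $\ip C{\hat X}=\ip CX$?}
\end{quote}

\paragraph{Our Contributions.}
The linear sketch used in \cite{DG19} can need $\Omega(n)$ columns even when $m=2$. We use instead a matrix $Y\in\RR^{n\times k}$ with independent $N(0,X)$ columns. Write $\cB X=(\cA X,\ip CX)$. Call $Y$ \emph{exact} if
\[
\cB(YWY^\top)=\cB X\quad\text{for some }W\succeq0\text{ with }\tr W=1 .
\]
Our bounds involve two parameters of the whitened data:
\[
\cL=X^{1/2}\spn\{C,A_1,\dots,A_m\}X^{1/2},\qquad d=\dim\cL,\qquad\omega=\EE\|\Gamma\|.
\]
Here $\Gamma$ is a standard Gaussian element of $\cL$ for the trace inner product, and $\|\cdot\|$ is the operator norm. Always $\omega^2\le d\le m+1$. The constants below do not depend on $n$, on the data, or on $X$.

\begin{theorem}[Recovery for Every Problem]\label{thm:all}
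For every $\eta>0$ there are $K,c>0$ such that, if $k\ge\max\{K,(1+\eta)d\}$, then $Y$ is exact with probability at least $1-e^{-ck}$.
\end{theorem}

When $\omega$ is small, the width drops to $\sqrt2$ times the Barvinok--Pataki rank.

\begin{theorem}[Recovery at the Barvinok--Pataki Scale]\label{thm:sqrt}
For every $\eta>0$ there are $K,c>0$ such that, if
\[
k\ge(2+\eta)\sqrt d+K(1+\omega^2),
\]
then $Y$ is exact with probability at least $1-e^{-ck}$.
\end{theorem}

An \emph{oblivious sketch of width $k$} is any rule that assigns to $X$ a random subspace of dimension at most $k$, whose law depends on $X$ alone. It \emph{fails} if no feasible point of \eqref{p} has its range in that subspace.

\begin{theorem}[Optimality]\label{thm:lower}
In each of the following cases there is an instance of \eqref{p} with $m$ constraints and compact feasible set, and a solution $X\succ0$, with the stated property.
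\begin{enumerate}
\item[(a)] Given an oblivious sketch of width $1\le k\le m-2$: it fails almost surely.
\item[(b)] Given an oblivious sketch of width $k\le(2-\eta)\sqrt m$, with $m\ge m_0(\eta)$: it fails with probability at least $0.99$, although $\omega\le1$.
\item[(c)] Given $m=2$, an even $n$, and $k\le n/200$: the range of $X\Psi$, for standard Gaussian $\Psi\in\RR^{n\times k}$, fails with probability at least $1-4e^{-n/1600}$.
\end{enumerate}
\end{theorem}

Thus, for $1\le w\le m$, the best oblivious width over all instances with $d\le m$ and $\omega^2\le w$ is $\Theta(\sqrt m+w)$. It is $(1+o(1))m$ when $w=m$, and $(2+o(1))\sqrt m$ when $w=o(\sqrt m)$. Gaussian sampling attains all of these bounds.

\paragraph{Related Work.}
The sketches of \cite{DG19,DG23,YTFUC} incur an error proportional to the spectral tail of $X_t$. Maintaining samples from $N(0,X_t)$ under rank one updates is due to Shinde, Narayanan and Saunderson \cite{SNS}. Sample covariances \cite{SYZ} and random projections \cite{BF,LPV} preserve constraints approximately. The random cubature bounds of \cite{HLO} give exactness, with diagonal $W$, from a large constant times $d$ samples. Classical rank reduction \cite{Bar,Pat} could be run inside the bundle method to keep the rank near $\sqrt{2m}$, but it solves a linear system involving all the constraints at each iteration.

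When $X=I$, $C=0$ and $\cA=\diag$, exactness says that a centered ellipsoid passes through $n$ Gaussian points in $\RR^k$. The threshold $n\sim k^2/4$ was conjectured in \cite{SPW}, proved for approximate fits in \cite{BM}, and settled in \cite{MW,CPTX,KS}. Since $\omega^2\le2\log(2n)$ in that case, Theorem~\ref{thm:sqrt} contains the feasible side of this result. Those works treat independent rank one constraints, whereas ours are arbitrary and are coupled through $Y$.

We borrow the comparison with a Gaussian model from \cite{BM}, and the idea of applying it only to the diffuse part of a dual certificate from \cite{MW}. Our treatment of the remaining part is different, because its eigenvectors vary with the certificate. The related invariant $\|\EE\Gamma^2\|$ appears in Barvinok and Rudelson's work on quadratic equations \cite{BR}.

\section{Defining The Sampling Bundle Method}
We keep the dual iteration of \cite{DG19}. Each $X\succeq0$ with $\tr X\le\alpha$ defines a minorant $F_X(y)=\ip{\cA X-b}{y}-\ip CX$ of $F$, which is determined by $\cB X$. Start from $z_1=y_1$ and $X_1=0$. At step $t$, let $v_t$ be a unit bottom eigenvector of $C-\cA^*z_t$, or zero if that matrix is positive definite. Compute
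\[
z_{t+1}=\operatorname*{argmin}_y\ \max\{F_{X_t}(y),F_{\alpha v_tv_t^\top}(y)\}+\frac\rho2\|y-y_t\|^2,
\]
omitting the first cut when $t=1$. The center $y_t$ moves to $z_{t+1}$ if $F$ decreases by a fixed fraction of the predicted amount. If $\theta_t\in[0,1]$ is the multiplier of the second cut, the new aggregate is
\[
X_{t+1}=(1-\theta_t)X_t+\theta_t\alpha v_tv_t^\top .
\]

\paragraph{Maintaining the Samples.}
We store $\cB X_t$ but not $X_t$. Following \cite{SNS}, set $Y_1=0$ and
\[
Y_{t+1}=\sqrt{1-\theta_t}\,Y_t+\sqrt{\theta_t\alpha}\,v_t\xi_t^\top,\qquad\xi_t\sim N(0,I_k)\text{ independent}.
\]
The dual iteration never reads $Y_t$, so the columns of $Y_t$ are independent $N(0,X_t)$ vectors. The update takes $O(nk)$ operations, and the state occupies $O(nk+m)$ numbers.

\paragraph{Extracting Primal Solutions from the Samples.}
On termination, solve one convex problem of order $k$:
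\begin{equation}\label{eq:rec}
W_t\in\operatorname*{argmin}_{W\succeq0,\ \tr W=1}\|\cB(Y_tWY_t^\top)-\cB X_t\|,\qquad\hat X_t=Y_tW_tY_t^\top .
\end{equation}
The output is positive semidefinite and has rank at most $k$. The optimal value is zero precisely when $Y_t$ is exact, so success can be checked without knowing $\omega$.

\begin{corollary}[Sketched Solution Convergence]
Assume that the primal and dual solution sets are compact and that strong duality and strict complementarity hold. With the parameters of \cite{DG19}, there is a step $t\le\widetilde O(1/\epsilon^2)$ with the following property. If $k$ satisfies the hypothesis of Theorem~\ref{thm:all} or Theorem~\ref{thm:sqrt} at $X_t$, then $\dist_{\mathrm F}(\hat X_t,\mathcal X_\star)\le\sqrt\epsilon$ with probability at least $1-e^{-ck}$. Any $k\ge\max\{K,(1+\eta)(m+1)\}$ qualifies.
\end{corollary}
\begin{proof}
By \cite[Theorem 1.1 and the proof of Theorem 1.2]{DG19}, some $t\le\widetilde O(1/\epsilon^2)$ has $\|\cB X_t-\cB X_\star\|\le\epsilon$ for $X_\star\in\mathcal X_\star$. If $Y_t$ is exact, the same holds for $\hat X_t$. Sturm's error bound \cite[Section 4]{Stu}, in the form of \cite[Lemma A.3]{DG19}, gives $\dist_{\mathrm F}^2(X,\mathcal X_\star)=O(\epsilon)$ for every $X\succeq0$ with this property. Rescale $\epsilon$.
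\end{proof}

For a small residual in \eqref{eq:rec}, it is enough that the hypothesis holds at a nearby $X'\succeq0$, such as a limit of the iterates. To see this, put $D_\pm=X_t^{1/2}\pm X'^{1/2}$, couple the two sketches through one standard Gaussian $G$, and use the $W$ that is exact for $X'$. The two reconstructions differ by the symmetric part of $D_-GWG^\top D_+$. Each bound $\fn{D_\pm G}\le3\sqrt k\fn{D_\pm}$ fails with probability at most $e^{-2k}$. So with probability at least $1-e^{-ck}-2e^{-2k}$, the residual is at most $10k\|\cB\|\fn{D_-}\fn{D_+}$.

\section{Examples}
We evaluate the bounds on three problem classes; we report no numerical experiments. Let $P$ project onto the range of $X$, and let $\kappa$ be the condition number of $X$ on that range. Then
\[
\omega(X)\le\kappa\,\omega(P).
\]
Indeed, if $\Gamma$ is the standard Gaussian for $P$, the covariance of $X^{1/2}\Gamma X^{1/2}$ on $\cL$ is at least $(\|X\|/\kappa)^2$ times the identity, and Jensen's inequality applies.

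\begin{enumerate}
\item \textbf{Generalized eigenvalue.} Here $m=1$, so a constant width suffices. The guarantee of \cite{DG19} needs width proportional to the multiplicity of the extreme eigenvalue.
\item \textbf{Max-Cut on the complete graph.} The solutions are the correlation matrices with $X\mathbf1=0$. For those of rank $n-1$ we have $\fn{P\diag(y)P}^2\ge(1-2/n)\|y\|^2$, so $\omega^2=O(\kappa^2\log n)$. Width $(2+o(1))\sqrt n$ suffices when $\kappa^2\log n=o(\sqrt n)$.
\item \textbf{Semidefinite matrix completion.} Let $C=0$ and prescribe $m$ entries, at most $\Delta$ in each row. For $X\succ0$, the matrix Khintchine inequality gives $\omega^2\le2\kappa^2\Delta\log(2n)$. Width $(2+o(1))\sqrt m$ suffices for every pattern with $\kappa^2\Delta\log n=o(\sqrt m)$.
\end{enumerate}

We do not claim that the bundle method keeps $\omega(X_t)$ small. If nothing is known about $X$, the width needed by \eqref{eq:rec} is determined, up to a constant factor, by the data alone.

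\begin{corollary}[Worst Iterate of a Fixed Problem]\label{cor:ell}
Let $\ell=\max_x\dim\spn\{Cx,A_1x,\dots,A_mx\}\ge1$. There are absolute $K,c>0$ such that, if $k\ge K\ell$, then for every $X\succeq0$ the sketch is exact with probability at least $1-e^{-ck}$. If $k<\ell$, the infimum of this probability over $X\succ0$ is zero.
\end{corollary}

{\small
\begin{thebibliography}{99}
\bibitem{BM} A.~S. Bandeira and A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
\bibitem{Bar} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{BR} A.~Barvinok and M.~Rudelson. When a system of real quadratic equations has a solution. \emph{Adv. Math.}, 2022.
\bibitem{BF} A.~Bluhm and D.~Stilck Fran\c ca. Dimensionality reduction of SDPs through sketching. \emph{Linear Algebra Appl.}, 2019.
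\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CPTX} S.~de la Cerda, A.~Potechin, M.~Tulsiani, and J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
\bibitem{DG19} L.~Ding and B.~Grimmer. Bundle method sketching for low rank semidefinite programming. arXiv:1911.04443.
\bibitem{DG23} L.~Ding and B.~Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. \emph{SIAM J. Optim.}, 2023.
\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{HLO} S.~Hayakawa, T.~Lyons, and H.~Oberhauser. Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. \emph{Proc. R. Soc. A}, 2023.
\bibitem{KS} F.~Koehler and Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
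\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LPV} L.~Liberti, P.-L. Poirion, and K.~Vu. Random projections for conic programs. arXiv:2101.04182.
\bibitem{MW} T.~Misiakiewicz and G.~G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 1998.
\bibitem{PT} G.~Peccati and N.~Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. \emph{Stochastic Process. Appl.}, 2023.
\bibitem{SPW} J.~Saunderson, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. \emph{IEEE CDC}, 2013.
\bibitem{SNS} N.~Shinde, V.~Narayanan, and J.~Saunderson. Memory-efficient structured convex optimization via extreme point sampling. arXiv:2006.10945.
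\bibitem{SYZ} A.~M.-C. So, Y.~Ye, and J.~Zhang. A unified theorem on SDP rank reduction. \emph{Math. Oper. Res.}, 2008.
\bibitem{Stu} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 2000.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{YTFUC} A.~Yurtsever, J.~A. Tropp, O.~Fercoq, M.~Udell, and V.~Cevher. Scalable semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 2021.
\end{thebibliography}}

\appendix
\section{Proofs of Recovery Guarantees}
Write $Y=X^{1/2}G$ with $G\in\RR^{n\times k}$ standard Gaussian, and define
\[
T(A)=\frac1k\big(G^\top AG-\tr(A)I_k\big),\qquad A\in\Sy^n .
\]
If $\tr W=1$, then $k\ip{T(X^{1/2}MX^{1/2})}{W}=\ip{M}{YWY^\top-X}$. So $Y$ is exact if and only if $T(\cL)^\perp$ meets the compact convex set $\{W\succeq0:\tr W=1\}$. If it does not, separation gives $A\in\cL$ with $T(A)\succ0$. Call a nonzero $A\in\cL$ with $T(A)\succeq0$ a \emph{certificate}. It suffices to show that no certificate exists.

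The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless subscripted, and $\|\cdot\|_*$ is the nuclear norm. We use Gaussian concentration for Lipschitz functions, the Gaussian Poincar\'e inequality, and the following standard facts \cite{BLM,Gor,LT,Ver}. In them, $g$ is a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] $\PP\{|g^\top Mg-\tr M|>2\sqrt x\fn M+2x\|M\|\}\le2e^{-x}$. This applies to $k\ip{T(A)}W$ with $M=W\otimes A$.
\item[(F2)] For $p\le k$, the singular values of a $k\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$.
\item[(F3)] (Dual Sudakov.) For any seminorm $|\cdot|$, a Euclidean ball of radius $r$ splits into $\exp(O(r^2(\EE|g|)^2/u^2))$ sets of $|\cdot|$-diameter at most $u$.
\item[(F4)] If $\mathcal K=-\mathcal K$, then $\PP\{g\in x+\mathcal K\}\ge e^{-\|x\|^2/2}\,\PP\{g\in\mathcal K\}$.
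\item[(F5)] (Gordon.) Let $x,w$ range over compact sets, let $\psi$ be continuous, and let $\mathbf G,z,g,\zeta$ be independent and standard Gaussian. Then
\[
\EE\min_x\max_w\{\psi(w)+\ip{\mathbf Gx}w+z\|x\|\|w\|\}\ge\EE\min_x\max_w\{\psi(w)+\|x\|\ip gw+\|w\|\ip\zeta x\}.
\]
\end{enumerate}

\subsection{Auxiliary lemmas}
Let $h(\lambda)=\lambda^2$ for $|\lambda|\le1$ and $h(\lambda)=2|\lambda|-1$ otherwise. Let $q(\lambda)=\min\{\lambda^2,|\lambda|^{1/2}\}$. For a symmetric matrix, $h(A)$ and $q(A)$ denote sums over the eigenvalues. Then $q\le h$, the function $h$ is convex, and
\begin{equation}\label{eq:h}
h(A)\le\min\{\fn A^2,2\|A\|_*\},\qquad h(A+B)\le2h(A)+2h(B).
\end{equation}
For parameters $\delta\in(0,1)$ and $L\ge100$, and integers $j\ge1$, define
\begin{align*}
\cR&=\Big\{A\in\cL:\ h(A)=k,\ \textstyle\sum_i(-\lambda_i(A)-L)_+\le\delta k\Big\},\\
\cS_j&=\big\{A\in\cL:\ h(A)\le k,\ q(A)\le3Lj/\delta,\ A\text{ has at least $j$ eigenvalues}\le-L\big\}.
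\end{align*}
The first lemma reduces the problem to these sets. Lemmas~\ref{lem:spike} and \ref{lem:reg} then bound the probability that each contains a certificate in terms of a covering number.

\begin{lemma}[Choice of Scale]\label{lem:scale}
Every nonzero $A\in\cL$ has a positive multiple in $\cR$ or in some $\cS_j$.
\end{lemma}
\begin{proof}
Scale $A$ so that $h(A)=k$, and suppose $A\notin\cR$. Integrating one eigenvalue at a time gives
\[
\int_1^\infty q(A/s)\,ds\le3h(A)=3k,\qquad\int_1^\infty\#\{i:\lambda_i\le-Ls\}\,ds>\frac{\delta k}L .
\]
So for some $s\ge1$, the count $j=\#\{i:\lambda_i\le-Ls\}$ is at least $\delta q(A/s)/(3L)>0$. Then $A/s\in\cS_j$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
For $J\ge1\ge u>0$, the set $\{A\in\cL:q(A)\le J\}$ splits into $N(J,u)$ cells of operator norm diameter at most $u$ and Frobenius diameter at most $\sqrt{6J}$, where
\[
\log N(J,u)\lesssim\min\{J\omega^2/u^2,\ d\log(2J/u)\}.
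\]
\end{lemma}
\begin{proof}
Let $A,A'$ lie in the set, with $\|A-A'\|\le s$ and $s\ge1$. Each has at most $Js^{-1/2}$ eigenvalues of modulus above $s$, and the squares of its other eigenvalues sum to at most $Js^{3/2}$. Hence $A-A'$ is within Frobenius distance $2\sqrt{Js^{3/2}}$ of a matrix of rank at most $2Js^{-1/2}$. By the Eckart--Young theorem,
\begin{equation}\label{eq:diam}
\fn{A-A'}^2\le2Js^{-1/2}s^2+4Js^{3/2}=6Js^{3/2}.
\end{equation}
Taking $s=1$ shows that the Frobenius diameter bound follows from the operator norm bound. The set lies in the operator norm ball of radius $J^2$, so the usual volume argument gives the second estimate.

For the first, start with one cell and a large power of two $s$. By \eqref{eq:diam} and (F3), a cell of diameter at most $s$ splits into $\exp(O(J\omega^2s^{-1/2}))$ cells of diameter at most $s/2$. Summing a geometric series, we reach diameter $1$ with $\exp(O(J\omega^2))$ cells. One more application of (F3) reaches diameter $u$.
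\end{proof}

\begin{lemma}[Uniform Bounds]\label{lem:unif}
Let $\cE\subset\Sy^n$ be compact, convex and symmetric, with $\|E\|\le a$ and $\fn E\le a\sqrt k$ for all $E\in\cE$.
\begin{enumerate}
\item[(i)] If $\dim\cE\le k$, then $\sup_{\cE}\|T(E)\|\lesssim a$ with probability at least $1-e^{-k}$.
\item[(ii)] If $\dim\cE\le k^2$, then $\EE\sup_{\cE}\|T(E)\|_*\lesssim ak$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a $\frac12$-net of $\cE$ in the norm whose unit ball is $\cE$. It has at most $5^{\dim\cE}$ points. For (i), test against $W=vv^\top$ with $v$ in a $\frac14$-net of the sphere, and use (F1) with $x=6k$. For (ii), test against a $\frac12$-net of $\{W:\|W\|\le1\}$. There are $e^{O(k^2)}$ pairs, each with $\fn{W\otimes E}\le ak$ and $\|W\otimes E\|\le a$. Integrate (F1).
\end{proof}

\begin{lemma}[Negative Spikes]\label{lem:spike}
There is an absolute $c_0>0$ with the following property. Suppose $d\le k^2$, $\omega^2\le k$ and $L\ge L_0(\delta)$. Then there is an event $\Omega$ of probability at least $1-4e^{-k}$ such that, for all $j\ge1$,
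\[
\PP\big(\Omega\cap\{\cS_j\text{ contains a certificate}\}\big)\le8N(3Lj/\delta,1)\,e^{-c_0jk}.
\]
\end{lemma}
\begin{proof}
Call $A$ \emph{bad} if it has at least $j$ eigenvalues $\le-1$, if $h(A)\le k/20$, and if $T(A)\succeq-I/6$.

\emph{A fixed matrix is rarely bad.} Suppose $A$ has the first two properties, so that $j\le k/20$. We may assume $A$ is diagonal with $\lambda_1,\dots,\lambda_j\le-1$. Let $g_i\in\RR^k$ be the rows of $G$. Let $V$ be the orthogonal complement of $\{g_i:i>j,\ |\lambda_i|>1\}$, so $\dim V\ge0.95k$. Let $P$ project onto the span of $P_Vg_1,\dots,P_Vg_j$, which almost surely has dimension $j$. Then
\[
k\ip{T(A)}P\le-\sum_{i\le j}\|P_Vg_i\|^2+j\,h(A)+\sum_{i>j,\ |\lambda_i|\le1}\lambda_i(\|Pg_i\|^2-j).
\]
The first sum is chi-squared with at least $0.95jk$ degrees of freedom. Given $P$, the last sum is a centered quadratic form whose matrix has operator norm at most $1$ and squared Frobenius norm at most $jk/20$. By (F1), for a suitable absolute $c_0$, the first sum is at least $jk/2$ and the last is at most $jk/4$, except with probability $4e^{-2c_0jk}$. In that case $\ip{T(A)}P\le-j/5$, so $A$ is not bad.

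\emph{One certificate makes many matrices bad.} We use a shift argument, as in Talagrand's proof of (F3) \cite{LT}. Let $\mu$ be the law of $B=a\Gamma/\sqrt k$, where $a\le1/800$ is a small absolute constant. By Markov's inequality, $\|B\|\le8a$ and $\fn B\le8a\sqrt k$ on a set of $\mu$-measure at least $3/4$. For each $B$ in this set, Lemma~\ref{lem:unif}(i) applied to the segment $[-B,B]$ gives $\|T(B)\|\le1/6$ with probability at least $1-e^{-k}$. By Fubini's theorem and Markov's inequality, the symmetric set
\[
\mathcal K=\{B\in\cL:\ \|B\|\le1,\ \fn B\le\sqrt k/100,\ \|T(B)\|\le1/6\}
\]
has $\mu(\mathcal K)\ge1/2$ with probability at least $1-4e^{-k}$. This is the event $\Omega$.

By Lemma~\ref{lem:cover}, the set $(2/L)\cS_j$ is covered by $N=N(3Lj/\delta,1)$ Frobenius balls in $\cL$ of squared radius $72j/(\delta L)$. Let $\pi$ be the average of the translates of $\mu$ by their centers. This measure does not depend on $G$. If $A\in\cS_j$ is a certificate, then every matrix in $2A/L+\mathcal K$ is bad, by Weyl's inequality and \eqref{eq:h}. On $\Omega$, fact (F4) then gives
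\[
\pi\{\text{bad}\}\ge\frac1{2N}\exp\Big(-\frac{36jk}{a^2\delta L}\Big)\ge\frac{e^{-c_0jk}}{2N}
\]
once $L\ge36/(a^2\delta c_0)$. But $\EE\,\pi\{\text{bad}\}\le4e^{-2c_0jk}$, and Markov's inequality finishes the proof.
\end{proof}

To treat $\cR$, we test positivity against the convex set
\[
\cW=\{W\in\Sy^k:0\preceq W\preceq3I,\ \fn W\le\sqrt k\},\qquad\phi(M)=\max_{W\in\cW}\ip MW .
\]
Note that $\phi\ge0$, that $\phi$ is $3$-Lipschitz in the nuclear norm, and that $\tr W\le k$ on $\cW$. Let $\Xi$ be standard Gaussian in $\Sy^k$, with positive part $\Xi_+$. In probability, $\fn{\Xi_+}/k\to1/2$ and $\|\Xi\|/\sqrt k\to\sqrt2$. Since $2\sqrt2<3$, the matrix $\sqrt k\,\Xi_+/\fn{\Xi_+}$ lies in $\cW$ with probability tending to one. Hence
\begin{equation}\label{eq:width}
\EE\phi(\Xi)\ge(1-o(1))\,k^{3/2}/2 .
\end{equation}
The next proof uses the interpolation method of \cite{PT}.

\begin{lemma}[Gaussian Comparison]\label{lem:comp}
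Let $\mathcal M\subset\Sy^n$ be a subspace of dimension at most $k^2$. Let $\cF\subset\mathcal M$ be nonempty and compact, with $\fn B\le6\sqrt k$ and $\|B\|\le v\le1$ on $\cF$. Put $\tau_B=\sqrt2\fn B/k$, and let $\zeta$ be standard Gaussian in $\mathcal M$ and independent of $\Xi$. For every fixed $M\in\Sy^k$,
\[
\EE\min_{B\in\cF}\phi(M-T(B))\ge\EE\min_{B\in\cF}\big\{\phi(M+\tau_B\Xi)-\tau_B\sqrt k\fn\zeta\big\}-O(v^{1/3}k+1).
\]
\end{lemma}
\begin{proof}
The process $\ip{T(B)}W$ has covariance $2\ip B{B'}\ip W{W'}/k^2$. So does $\ip{\tilde T(B)}W$, where $\tilde T=\sqrt2\,\mathbf G/k$ and $\mathbf G:\mathcal M\to\Sy^k$ is standard Gaussian. For $\tilde T$, the claim follows from (F5), in which the term containing $z$ is at most $9|z|$. It remains to compare $T$ with $\tilde T$.

Let $\cE=\{B\in\mathcal M:\fn B\le6\sqrt k,\ \|B\|\le v\}$. Replace $\cF$ by a $v$-net in the norm with unit ball $\cE$. Split $\cW$ into cells of operator norm diameter $v$, keep one $W$ from each cell, and replace $\ip MW$ by its supremum over the cell. This changes both expected values by $O(vk)$, by Lemma~\ref{lem:unif}(ii) and $\EE\|\mathbf G\|\le2k$. There remain $N$ pairs $a=(B,W)$, where $\log N\lesssim k^2l$ and $l=\log(e/v)$.

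Replace the maximum and the minimum by their log-sum-exp versions with parameter $\beta$. This gives a function $f$ of $Z=(-\ip{T(B)}W)_a$ that is within $O(\beta^{-1}\log N)$ of the min-max and satisfies $\sum_{a,a'}|\partial_{aa'}f|\le4\beta$. Write $Z_a=g^\top M_ag-\tr M_a$ with $M_a=-W\otimes B/k$, and let $\tilde Z$ be an independent Gaussian vector with the same covariance. Integration by parts gives $\EE[Z_a\varphi(g)]=\EE\ip{M_ag}{\nabla\varphi(g)}$, and therefore
\[
\frac{d}{ds}\EE f(\sqrt sZ+\sqrt{1-s}\,\tilde Z)=\sum_{a,a'}\EE\big[\partial_{aa'}f\cdot(g^\top M_aM_{a'}g-\tr M_aM_{a'})\big].
\]
We have $\fn{M_aM_{a'}}\le18v/k$ and $\|M_aM_{a'}\|\le9v^2/k^2$. By (F1), the largest of these centered forms has expected modulus $O(vl)$. The total error is $O(k^2l/\beta+\beta vl)$. With $\beta=k/\sqrt v$, this is $O(v^{1/3}k)$.
\end{proof}

\begin{lemma}[Few Negative Spikes]\label{lem:reg}
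For each $\gamma\in(0,1)$ there are $\delta,u\in(0,1)$ with the following property. For each $L\ge100/\gamma$ there is $c_1>0$ such that, if $\sqrt d\le(1-\gamma)k/2$ and $k\ge k_0(\gamma,L)$, then
\[
\PP\{\cR\text{ contains a certificate}\}\le N(k,u)\,e^{-c_1k^2}.
\]
\end{lemma}
\begin{proof}
We will take $u\le\delta\le1/8$. Let $\cE=\{E\in\cL:\|E\|\le u,\ \fn E\le3\sqrt k\}$. By Lemma~\ref{lem:cover}, it suffices to fix $A_0\in\cR$ and show that the compact set $\mathcal C=\cR\cap(A_0+\cE)$ contains a certificate with probability at most $e^{-c_1k^2}$.

\emph{Step 1: splitting the spectrum.} Write $A_0=S+H+QA_0Q$. Here $S$ carries the eigenvalues of modulus above $2L$, $H$ carries those of modulus in $(\sqrt u,2L]$, and $Q$ projects onto the remaining eigenvectors. Since $h(A_0)=k$, we have $\rank S\le\gamma k/2$ and $\rank(I-Q)\le k/u$. For $E\in\cE$ and $A=A_0+E$, it follows that
\begin{equation}\label{eq:split}
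\|QAQ\|\le2\sqrt u,\quad\fn{QAQ}\le4\sqrt k,\quad\|E-QEQ\|\le2u,\quad\fn{E-QEQ}^2\le2uk .
\end{equation}
Let $r=\min_{\mathcal C}\fn{QAQ}$. The matrices $S,H,QAQ$ have orthogonal ranges and sum to $A-(E-QEQ)$. Since $h=k$ on $\mathcal C$, inequality \eqref{eq:h} gives
\begin{equation}\label{eq:mass}
2\|S\|_*+h(H)+r^2\ge k/4 .
\end{equation}

\emph{Step 2: removing $S$.} Let $\Pi$ project onto $\ker S$, and let $k'=k-\rank S$. Then $k'\ge k/2$ and $\sqrt d\le(1-\gamma/2)k'/2$. Choose $U\in\RR^{k\times k'}$, as a function of $(I-\Pi)G$, with orthonormal columns in the kernel of that matrix. Then $G'=GU$ has independent $N(0,\Pi)$ columns. Define $T'$ from $G'$ and $k'$ in the same way as $T$. From now on, $\phi$, $\cW$ and $\Xi$ are taken in dimension $k'$. We have
\[
kU^\top T(A)U=k'T'(\Pi A\Pi)-\tr((I-\Pi)A)\,I .
\]
Since $A_0\in\cR$, the negative eigenvalues of $S$ sum to at least $-2\delta k$. Hence $\tr((I-\Pi)A)\ge\|S\|_*-5\delta k$ on $\mathcal C$. Put $p=\|S\|_*/k'$ and
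\[
Z=\min_{A\in\mathcal C}\phi\big(pI-T'(\Pi A\Pi)\big).
\]
If $\mathcal C$ contains a certificate, then $Z\le5\delta k$.

\emph{Step 3: the mean of $Z$.} We have $\Pi A\Pi=H+QAQ+\Pi(E-QEQ)\Pi$. By \eqref{eq:split} and Lemma~\ref{lem:unif}(ii), dropping the last term changes $\EE Z$ by $O(\sqrt u\,k)$. The matrix $M=pI-T'(H)$ is independent of $QG'$. So we may condition on $M$ and apply Lemma~\ref{lem:comp} with $\mathcal M=Q\cL Q$, $\cF=Q\mathcal CQ$ and $v=2\sqrt u$.

Let $W_1$ attain $\phi(\Xi)$ and let $W_2$ attain $\phi(M)$. Testing against $(1-\frac\gamma4)W_1+\frac\gamma4W_2$ shows, for all $\tau\ge0$, that
\begin{gather*}
\phi(M+\tau\Xi)-\tau\sqrt{k'}\fn\zeta\ge\tfrac\gamma4\phi(M)+(1-\tfrac\gamma4)\ip M{W_1}+\tau\Lambda,\\
\text{where}\quad\Lambda=(1-\tfrac\gamma4)\phi(\Xi)+\tfrac\gamma4\ip\Xi{W_2}-\sqrt{k'}\fn\zeta .
\end{gather*}
By independence, $\EE\ip M{W_1}=p\,\EE\tr W_1\ge0$ and $\EE\ip\Xi{W_2}=0$. By \eqref{eq:width} and $\EE\fn\zeta\le\sqrt d$, we get $\EE\Lambda\ge\gamma k'^{3/2}/10$ for large $k$. Each term of $\Lambda$ has variance at most $k'$, and $\sqrt2r/k'\le\tau_B\lesssim k^{-1/2}$ on $\cF$. Therefore
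\begin{equation}\label{eq:mean}
\EE Z\ge\tfrac\gamma4\EE\phi(M)+\tfrac\gamma{10}\sqrt k\,r-O(u^{1/6}k+1).
\end{equation}

Testing against $W=I$ gives $\EE\phi(M)\ge\|S\|_*$. Testing against the projector onto the negative eigenspace of $T'(H)$, and using $\EE\tr T'(H)=0$, gives $\EE\phi(M)\ge\frac12\EE\|T'(H)\|_*$. Let $\bar H$ be $H$ with its eigenvalues clipped to $[-1,1]$. Then
\[
\EE\ip{T'(H)}{T'(\bar H)}=(1+1/k')\ip H{\bar H}\ge h(H)/2 .
\]
By Lemma~\ref{lem:unif}(i), $\|T'(\bar H)\|\lesssim1$ outside an event of probability $e^{-k'}$. That event contributes $o(1)$ to the last expectation by Cauchy--Schwarz, since $\fn H\le k$ bounds the relevant moments by a polynomial in $k$. Thus $h(H)\lesssim\EE\phi(M)+1$.

Also $\sqrt k\,r\ge r^2/4$. Combining these bounds with \eqref{eq:mass} and \eqref{eq:mean} gives $\EE Z\ge c_2\gamma k-O(u^{1/6}k+1)$, where $c_2\in(0,1)$ is absolute. Choose $\delta=c_2\gamma/8$, and then $u=u(\gamma)$ so small that $\EE Z\ge7\delta k$ for large $k$. Neither choice depends on $L$.

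\emph{Step 4: concentration.} Let $\nu(G')=\sup_{\mathcal C}\fn{\Pi A\Pi G'}$. This function is $(2L+1)$-Lipschitz. We have $\fn{\Pi A_0\Pi}^2\le2Lk$. For each $E\in\cE$, the function $\fn{\Pi E\Pi G'}$ is $1$-Lipschitz with mean at most $3k$, and $\cE$ has a $\frac12$-net of size $5^d$ in its own norm. Hence $\EE\nu\lesssim Lk$, and $\nu\lesssim Lk$ on an event $\Omega'$ of probability at least $1-e^{-k^2}$. Expanding the quadratic form shows that
\[
|Z(G')-Z(G'')|\le\frac3{k'}\big(\nu(G')+\nu(G'')\big)\fn{G'-G''}.
\]
So $Z$ is $O(L)$-Lipschitz on $\Omega'$, and its variance is $O(L^2)$ by the Poincar\'e inequality. An $O(L)$-Lipschitz extension of $Z|_{\Omega'}$ therefore has median at least $6\delta k$ for large $k$. Gaussian concentration for this extension gives $\PP\{Z\le5\delta k\}\le e^{-c_1k^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
When $d\le k$, the lemmas above exclude every certificate except those with a negative eigenvalue comparable to their Frobenius norm. The next lemma handles these, and it determines the leading constant.

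\begin{lemma}[One Dominant Spike]\label{lem:one}
Fix $\gamma\in(0,1)$ and $R\ge1$, and suppose $d\le(1-\gamma)k$ and $k\ge k_0(\gamma,R)$. With probability at least $1-e^{-\gamma^2k/200}$, no certificate has $\fn A\le R$ and $\lambda_{\min}(A)\le-1$.
\end{lemma}
\begin{proof}
\emph{A small family of subspaces.} The matrix $\Sigma=\EE\Gamma^2$ has trace $d\le k$. So its eigenvectors with eigenvalue above $\sqrt k$ span a space $V_0$ of dimension at most $\sqrt k$. Let $Q_0$ project onto $V_0^\perp$, and write $Q_0\Gamma Q_0=\sum_ig_iB_i$. Then $\sum_iB_i^2\preceq Q_0\Sigma Q_0$. Wick's formula and the bound $\tr(B_iB_jB_iB_j)\le\tr(B_i^2B_j^2)$ give
\[
\EE\|Q_0\Gamma Q_0\|^4\le3\tr\Big[\big(\textstyle\sum_iB_i^2\big)^2\Big]\le3k^{3/2}.
\]
Fix a small $u=u(\gamma)>0$. By (F3), the Frobenius ball of radius $R$ in $\cL$ splits into $\exp(O_{\gamma,R}(k^{3/4}))$ cells of diameter at most $u$ in the seminorm $\|Q_0AQ_0\|$. Pick $A_0$ in each cell. Let $V$ be spanned by $V_0$ and the eigenvectors of $Q_0A_0Q_0$ whose eigenvalues exceed $u$ in modulus. Then $\dim V\le\sqrt k+R^2/u^2\le2\sqrt k$. If $P$ projects onto $V$ and $Q=I-P$, then $\|QAQ\|\le2u$ throughout the cell.

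\emph{The good event.} For each $V$, take a net of its unit sphere with mesh $\sigma=\gamma/(400R)$ and size $\exp(O_{\gamma,R}(\sqrt k))$. For a net point $x'$, the space $V+\cL x'$ has dimension at most $(1-\gamma/2)k$. By Lemma~\ref{lem:unif}(i), (F2) and a union bound, the following hold for all $V$ and $x'$ with the stated probability:
\begin{enumerate}
\item[(i)] $\|T(B)\|\lesssim u$ for all $B\in Q\cL Q$ with $\|B\|\le2u$ and $\fn B\le R$;
\item[(ii)] the singular values of $G^\top/\sqrt k$ on $V+\cL x'$ lie in $[\gamma/8,3]$.
\end{enumerate}

\emph{A negative direction.} Let $A$ lie in the cell of $V$, and let $z$ be a unit vector with $z^\top Az\le-1$. By (ii), $\|G^\top Ax'\|\le3R\sqrt k$ on the net, so $\|G^\top Ax\|\le6R\sqrt k\|x\|$ on $V$. Approximating $x/\|x\|$ by a net point and using (ii) again, we obtain for all $w,x\in V$
\[
\ip z{w+Ax}\le\|w+Ax\|\le\frac8{\gamma\sqrt k}\|G^\top(w+Ax)\|+\frac18\|x\|,
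\]
because $(1+48/\gamma)R\sigma\le1/8$. By the Hahn--Banach theorem, there are $v\in\RR^k$ and $e\in V$, with $\|v\|\le8/\gamma$ and $\|e\|\le1/8$, such that $y=Gv/\sqrt k$ satisfies
\[
\ip z{w+Ax}=\ip y{w+Ax}+\ip ex\qquad\text{for all }w,x\in V.
\]
In other words, $P(y-z)=0$ and $\|PA(y-z)\|\le1/8$. Hence
\[
y^\top(A-QAQ)y=z^\top(A-QAQ)z+2z^\top PA(y-z)\le-\tfrac34+2u .
\]
Finally, (i) and $|\tr(PA)|\le R\sqrt{\dim V}$ give
\begin{align*}
v^\top T(A)v&=y^\top(A-QAQ)y-\frac{\tr(PA)}k\|v\|^2+v^\top T(QAQ)v\\
&\le-\tfrac34+O\big(\gamma^{-2}(u+Rk^{-3/4})\big).
\end{align*}
This is negative for small $u$ and large $k$, so $A$ is not a certificate.
\end{proof}

Now let $k\ge(1+\eta)d$ be large. Then $\omega^2\le d\le k$ and $\sqrt d\le k/4$. Take $\delta,u$ from Lemma~\ref{lem:reg} with $\gamma=1/2$, and let $L=\max\{200,L_0(\delta)\}$. These are absolute constants.

By the second bound in Lemma~\ref{lem:cover}, $\log N(k,u)\lesssim k\log k$. So $\cR$ contains a certificate with probability at most $e^{-c_1k^2/2}$. The same bound gives $\log N(3Lj/\delta,1)\lesssim k\log(2j)$, which is at most $c_0jk/2$ for all $j$ above an absolute constant $j_0$. By Lemma~\ref{lem:spike}, the sets $\cS_j$ with $j>j_0$ contain a certificate with probability at most $4e^{-k}+8\sum_{j\ge1}e^{-c_0jk/2}$.

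If $A\in\cS_j$ with $j\le j_0$, then $\lambda_{\min}(A)\le-1$ and $\fn A\le(3Lj_0/\delta)^2$. Lemma~\ref{lem:one}, with $\gamma=\eta/(1+\eta)$, excludes these matrices. By Lemma~\ref{lem:scale}, no certificate remains. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}
Put $\gamma=\eta/(2+\eta)$. The hypothesis gives $\sqrt d\le(1-\gamma)k/2$, $\omega^2\le k/K$ and $k\ge K$. Take $\delta,u$ from Lemma~\ref{lem:reg}, and let $L=\max\{100/\gamma,L_0(\delta)\}$. These parameters, and hence $c_1$, depend only on $\eta$. If $K=K(\eta)$ is large enough, the first bound in Lemma~\ref{lem:cover} gives
\[
\log N(k,u)\le c_1k^2/2,\qquad\log N(3Lj/\delta,1)\le c_0jk/2\quad\text{for all }j\ge1 .
\]
By Lemmas~\ref{lem:scale}, \ref{lem:spike} and \ref{lem:reg}, a certificate exists with probability at most
\[
e^{-c_1k^2/2}+4e^{-k}+8\sum_{j\ge1}e^{-c_0jk/2},
\]
which is at most $e^{-ck}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
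In all three cases $C=0$, so every feasible point is a solution. The constraints fix the trace, so the feasible set is compact.

(a) Let $n=m-1$ and $X=I$. For a unit vector $e$, impose $Ze=e$ and $\tr Z=n$ on the variable $Z$. Every feasible $Z$ has $e$ in its range. The sketch is a proper subspace whose law does not depend on $e$, so it almost surely misses a uniformly random $e$. By Fubini's theorem, it almost surely misses some fixed $e$.

(b) Let $n=mN$ and $X=I$. Let $P_1,\dots,P_m$ project onto mutually orthogonal subspaces of dimension $N$, and impose $\ip{P_i}Z=N$ for each $i$. Then $\omega\le\sqrt{m/N}\le1$ for $N\ge m$. Rotate this instance by a Haar orthogonal matrix. Relative to the instance, the sketch is then contained in a uniformly random $k$-dimensional subspace, which we represent as the range of $G$.

Success requires $W\succeq0$ with $\fn W=1$ for which all the numbers $\ip{G^\top P_iG-NI}W$ are equal. This is a closed condition on the matrices $(G^\top P_iG-NI)/\sqrt{2N}$. As $N\to\infty$, these converge in law to independent standard Gaussians in $\Sy^k$. So the limit superior of the success probability is at most the probability that $m-1$ independent standard Gaussian functionals vanish at some such $W$.

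The set of these $W$ has Gaussian width at most $\EE\fn{\Xi_+}\le(k+1)/2$. By Gordon's theorem \cite{Gor}, the minimum over this set of the Euclidean norm of the $m-1$ functionals has mean at least $\sqrt{m-2}-(k+1)/2$, which tends to infinity with $m$. The minimum is $1$-Lipschitz, so it vanishes with probability tending to zero. Fix a large $N$, and then a rotation whose success probability is at most the average.

(c) Let $n=2N$ and $X=\diag(2I_N,I_N)$. Require the two diagonal blocks to have traces $2N$ and $N$. Vectors in the range of $X\Psi$ have the form $(2\Psi_1v,\Psi_2v)$. By (F2), with probability at least $1-4e^{-N/800}$, all singular values of $\Psi_1$ and $\Psi_2$ lie in $[0.85\sqrt N,1.15\sqrt N]$. Since $4(0.85)^2>2(1.15)^2$, every nonzero $Z\succeq0$ supported on this range then has $\tr Z_{11}>2\tr Z_{22}$, and is infeasible. \qed

\subsection{Proof of Corollary~\ref{cor:ell}}
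Choose $x$ to maximize $\dim\cL x$; this maximum is at most $\ell$. The subspace $\cL_0=\{A\in\cL:Ax=0\}$ has codimension at most $\ell$ in $\cL$. A classical perturbation argument, going back to Flanders, shows that every $A\in\cL_0$ has range in $\cL x$. Indeed, suppose $Ay\notin\cL x$. For small $s\ne0$, the space $\cL(x+sy)$ contains $Ay$ and a small perturbation of a basis of $\cL x$, which contradicts maximality.

So $\cL_0$ consists of matrices supported on a space of dimension at most $\ell$. Hence $d\lesssim\ell^2$. Splitting $\Gamma$ along $\cL_0$ and its orthogonal complement gives $\omega\lesssim\sqrt\ell$. Theorem~\ref{thm:sqrt} proves the first claim.

For the second, choose a generic $x$. Then the map $\mathcal Jz=\cB(xz^\top+zx^\top)/2$ has rank $\ell$, and $\mathcal Jx\ne0$. For $X=xx^\top+\sigma^2I$, we may write $Y=x\xi^\top+\sigma G$ with $\xi\sim N(0,I_k)$ independent of $G$. Since $k<\ell$, the matrix $\mathcal J[x,G]$ is almost surely injective. Fix such a realization. If $Y$ is exact with weight $W$, then $\|W\|\le1$ and
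\[
\mathcal J\big((\xi^\top W\xi-1)x+2\sigma GW\xi\big)=O(\sigma^2),
\]
where the constant now depends on the data and the realization. Injectivity forces both $W\xi=O(\sigma)$ and $\xi^\top W\xi=1+O(\sigma^2)$, which is impossible for small $\sigma$. By dominated convergence, the probability of exactness tends to zero as $\sigma\to0$. \qed

\end{document}
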